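\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\begin{document}

\title{A Sharp Threshold for Strongly Stable Roommates\\ with Random Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the roommates problem with an even number $n$ of agents, each of whom gives every other agent one of $k$ grades independently at random.
For uniform grades and every $k=k(n)$, we prove that a strongly stable matching exists with probability $\exp(-e^{-2\xi}/8)+o(1)$, where $\xi=n/k^2-\frac12\log n-\log\log n$.
Thus, there is a sharp threshold at $k\sim\sqrt{2n/\log n}$.
For $k\ge4\sqrt n$, the proof uses the theorem of Chin and Michelen on strict preferences.
We also find the asymptotic probability for every distribution of grades in which the probability $p$ of the best grade satisfies $np^2\to\infty$.
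\end{abstract}

\section{Introduction}

An instance of the stable roommates problem need not have a stable matching~\cite{GS}.
This raises two questions: how to decide whether a solution exists, and how often one exists.
For strict preferences, Irving~\cite{Irving} answered the first question with a polynomial-time algorithm.
On the second, Gusfield and Irving~\cite{GI} conjectured that a large random instance typically has no solution.
After work of Pittel~\cite{Pittel93} and of Pittel and Irving~\cite{PI}, Chin and Michelen~\cite{CM} proved this conjecture.

When agents rate one another on a finite scale, their preferences contain ties.
A matching is then called strongly stable if no two agents can pair up so that one gains and the other does not lose.
Here too, the first question is settled.
Scott~\cite{Scott} and Kunysz~\cite{Kunysz16} gave combinatorial algorithms.
Kamiyama~\cite{Kamiyama} gave an algorithm that repeatedly optimizes over a polytope ${\bf P}$, defined by the inequalities of Kunysz~\cite{Kunysz18} and the odd-set inequalities.
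Much less is known about the second question.
The closest result we know is due to Pittel~\cite{Pittel19}, who proved that strongly stable matchings are exponentially unlikely in two-sided markets with random partial orders.

In this paper, we answer the second question for uniformly random ratings.
Let $n$ be even, and let every agent give every other agent an independent uniform grade in $\{1,\dots,k\}$.
We prove that, for every $k=k(n)$, a strongly stable matching exists with probability
\[
\exp\big(-e^{-2\xi}/8\big)+o(1),\qquad \xi=n/k^2-\tfrac12\log n-\log\log n
\]
(Theorem~\ref{thm:uniform}).
Thus, in contrast to the negative results above, almost every instance is solvable until the number of grades reaches about $\sqrt{2n/\log n}$.
For $k=o(n^{3/4})$, we also prove that, with high probability, the instance is solvable exactly when ${\bf P}\ne\emptyset$, even if the odd-set inequalities are omitted (Theorem~\ref{thm:lp}).

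The main step holds for an arbitrary distribution of grades, provided that the probability $p$ of the best grade satisfies $np^2\to\infty$.
The probability of solvability is then $e^{-\Lambda}+o(1)$, where the explicit quantity $\Lambda$ counts one three-agent configuration, which we call a fork (Theorem~\ref{thm:main}).
For such distributions, the critical value of $np^2$ lies asymptotically between $\frac12\log n$ and $\frac23\log n$, and both constants occur.
Our results do not cover every distribution: they leave out some in which $np^2=O(1)$ and another grade is much more likely than the best one.

There are two main difficulties.
\begin{itemize}
\item
The pairs who give each other the best grade form a random graph, and a perfect matching in it is strongly stable.
However, such a matching appears only at $np^2\sim\log n$~\cite{ER}.
At our threshold, this graph has many isolated vertices.
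They must accept worse grades without creating blocking pairs, and whether they can do so depends on the rest of the distribution.
\item
Solvability is not a monotone property, and forks disappear again on very fine scales.
For fine scales, we prove that ties increase the probability of solvability by at most $O(1/n)$, and then apply~\cite{CM}.
\end{itemize}

Several ideas are borrowed.
Bollob\'as and Frieze~\cite{BF} found the same limit law for perfect matchings in random graphs conditioned to have no isolated vertex; their obstruction is the simplest kind of fork.
Matching the vertices of small degree first is a standard method (see~\cite[Chapter~4]{JLR}).
Lemma~\ref{lem:support} is a fractional form of the first deletions in Irving's algorithm, and the product estimate in Section~\ref{sec:fine} adapts one of Pittel~\cite{Pittel93}.

Section~\ref{sec:pre} defines the model.
Section~\ref{sec:lemmas} studies the obstructions to strong stability.
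Section~\ref{sec:main} states and proves the theorems.

\section{Preliminaries}
\label{sec:pre}

Let $V$ be a set of $n$ vertices, where $n$ is even, and let $E$ be the set of all unordered pairs $vw$ of distinct vertices.
Let $p_1,\dots,p_k$ be positive numbers with sum $1$.
These numbers and $k$ may depend on $n$.
Define
\[
b_j\coloneqq p_1+\dots+p_j\quad(b_0\coloneqq0),\qquad p\coloneqq p_1,\qquad c\coloneqq np^2 .
\]
Each vertex $v$ gives each other vertex $w$ a \emph{grade} $r_v(w)$, which equals $j$ with probability $p_j$.
All grades are independent, and smaller grades are better.
The distribution is \emph{balanced} if $\max_jp_j=O(p)$.
For example, the uniform distribution is balanced.
Logarithms are natural, and \emph{whp} means with probability tending to $1$ as $n\to\infty$.

For a matching $\mu$, let $\mu(v)$ be the partner of $v$, and define $\ell_\mu(v)\coloneqq r_v(\mu(v))$.
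If $v$ is unmatched, then $\ell_\mu(v)\coloneqq\infty$.

\begin{definition}
A pair $vw\in E\setminus\mu$ \emph{blocks} $\mu$ if $r_v(w)\le\ell_\mu(v)$ and $r_w(v)\le\ell_\mu(w)$, and at least one of these inequalities is strict.
A matching with no blocking pair is \emph{strongly stable}.
The instance is \emph{solvable} if it has such a matching.
\end{definition}

Two unmatched vertices form a blocking pair, so every strongly stable matching is perfect.
Let $\rho_n$ be the probability that the instance is solvable.
Let $\rho_n^*$ be the probability that a stable matching exists when the preferences are independent uniformly random strict orders.
Chin and Michelen~\cite{CM} proved that $\rho_n^*\to0$.

Define ${\bf Q}$ as the set of non-negative vectors $x\in\mathbb{R}^E$ such that
\begin{align}
\sum_{u}x(vu)&\le1&&(v\in V),\label{eq:deg}\\
\sum_{u:\,r_v(u)\le r_v(w)}x(vu)+\sum_{u:\,r_w(u)<r_w(v)}x(wu)&\ge1&&(v,w\in V,\ v\ne w).\label{eq:stab}
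\end{align}
The polytope ${\bf P}$ consists of the vectors in ${\bf Q}$ that give total weight at most $\lfloor|X|/2\rfloor$ to the pairs inside each odd set $X\subseteq V$.
It contains the characteristic vector of every strongly stable matching~\cite[Lemma~1]{Kamiyama}.

We say that $w$ \emph{admires} $v$ if $r_w(v)=1$.
Define
\[
m(v)\coloneqq\min\{r_v(w)\mid w\text{ admires }v\},
\]
with $m(v)\coloneqq\infty$ if $v$ has no admirer.
Let $H$ be the graph in which two vertices are adjacent if they admire each other.
It is distributed as $G(n,p^2)$, and its set of isolated vertices is $I\coloneqq\{v\mid m(v)\ge2\}$.

\begin{definition}
A pair $vw$ is \emph{usable} if $r_v(w)\le m(v)$ and $r_w(v)\le m(w)$.
If in addition $r_v(w)<m(v)$, then $(v,w)$ is an \emph{arc} with tail $v$ and head $w$.
\end{definition}

Notice that both ends of an arc $(v,w)$ lie in $I$.
Indeed, $m(v)>r_v(w)\ge1$, and $w$ does not admire $v$, so $m(w)\ge r_w(v)\ge2$.

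\begin{definition}
A \emph{fork of grade $j$} consists of a \emph{center} $w$ and two \emph{leaves} $v,v'$ such that both leaves admire $w$, $r_w(v)=r_w(v')=m(w)=j$, and neither leaf has a neighbor in $H$ other than $w$.
\end{definition}

A fork of grade $1$ is a \emph{cherry} of $H$, that is, two vertices of degree one with their common neighbor.
In a fork of grade at least $2$, all three vertices lie in $I$, and $(v,w)$ and $(v',w)$ are arcs.
Define
\begin{equation}\label{eq:Lambda}
\Lambda\coloneqq\frac12\,n^3p^2e^{-2c}\sum_{j=1}^kp_j^2\,e^{-npb_{j-1}} .
\end{equation}
The term for $j=1$ is $\lambda_1\coloneqq\frac12nc^2e^{-2c}$.

\section{Useful Lemmas}
\label{sec:lemmas}

The first two lemmas are deterministic.

\begin{lemma}\label{lem:support}
Let $x\in{\bf Q}$.
Then every pair in the support of $x$ is usable, and \eqref{eq:deg} is tight whenever $m(v)<\infty$.
In particular, a strongly stable matching $\mu$ satisfies $\ell_\mu(v)\le m(v)$ for every $v$, with strict inequality only if $(v,\mu(v))$ is an arc.
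\end{lemma}
\begin{proof}
Assume that $m(v)<\infty$, and let $w$ be an admirer of $v$ with $r_v(w)=m(v)$.
The second sum in \eqref{eq:stab} is empty.
Thus, the pairs $vu$ with $r_v(u)\le m(v)$ have total weight at least $1$.
By \eqref{eq:deg}, all other pairs at $v$ have weight $0$.
\end{proof}

\begin{lemma}\label{lem:obstruction}
The following statements hold.
\begin{description}
\item[(O1)]
Assume that there are $t$ vertex-disjoint cherries and a set $Z\subseteq I$ with $|Z|<t$ such that no usable pair joins a leaf of these cherries to $I\setminus Z$.
Then ${\bf Q}=\emptyset$.
\item[(O2)]
Assume that there is a fork of grade at least $2$, and that its two arcs are the only arcs with tail in this fork.
Then the instance is not solvable.
\end{description}
\end{lemma}
\begin{proof}
{\bf (O1)}
Let $x\in{\bf Q}$.
A usable pair with both ends outside $I$ is an edge of $H$.
Thus, by Lemma~\ref{lem:support}, each leaf sends total weight $1$ to its center and $Z$.
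Each center receives weight at most $1$, so $Z$ receives weight at least $t$.
This contradicts \eqref{eq:deg}.

{\bf (O2)}
Let $\mu$ be strongly stable, let $w$ be the center, and let $v$ be a leaf that is not matched to $w$.
By Lemma~\ref{lem:support}, $\ell_\mu(w)=m(w)=r_w(v)$ and $\ell_\mu(v)=m(v)>r_v(w)$.
Thus, $vw$ blocks $\mu$.
\end{proof}

In the rest of this section, we assume that $c\le2\log n$ and that $n$ is large.
Let $h$ be the least index with $b_h\ge4p$, and call a vertex $v$ \emph{low} if $m(v)\ge h$.
Define
\[
a\coloneqq b_{h-1},\qquad q\coloneqq p_h,\qquad \nu\coloneqq ne^{-c},\qquad \nu_h\coloneqq ne^{-npa},\qquad \eta\coloneqq\nu_hpq .
\]
Then $h\ge2$ and $p\le a<4p$.
The terms of \eqref{eq:Lambda} for $j=1$ and $j=h$ are
\[
\lambda_1=\tfrac12n\nu^2p^4,\qquad \lambda_2\coloneqq\tfrac12\nu_h\nu^2p^2q^2 .
\]
Notice that if $c\to\infty$ and $\lambda_1=O(1)$, then
\begin{equation}\label{eq:window}
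c\ge\tfrac12\log n\ \text{ for large }n,\qquad(\nu p)^2=2\lambda_1/c\to0 .
\end{equation}

\begin{lemma}\label{lem:count}
Let $X\subseteq V$ have bounded size, let $j(v)\in\{1,2,h\}$ for each $v\in X$, and let $\mathcal E$ be an event determined by the grades inside $X$.
The probability that $\mathcal E$ holds and no $v\in X$ gives a grade smaller than $j(v)$ to an admirer outside $X$ is
\[
(1+o(1))\Pr(\mathcal E)\prod_{v\in X}e^{-npb_{j(v)-1}} .
\]
\end{lemma}
\begin{proof}
By independence, the probability is $\Pr(\mathcal E)\prod_{v\in X}(1-pb_{j(v)-1})^{n-|X|}$.
The lemma follows because $pb_{j(v)-1}\le4p^2=O(\log n/n)$.
\end{proof}

We use Lemma~\ref{lem:count} to bound the expected number of copies of a configuration of bounded size.
Up to a constant, we multiply the probability of the prescribed grades by one factor for each vertex.
This factor is $\nu_h$ for a low vertex, $\nu$ for a vertex with no neighbor in $H$ outside the configuration, and $n$ for an unrestricted vertex.

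Let $N_1$ be the number of cherries, and let $N_2$ be the number of forks of grade $h$.

\begin{lemma}\label{lem:forks}
The following statements hold.
\begin{description}
\item[(F1)] If $\lambda_1\to\infty$ and $1\le t=o(\lambda_1)$, then whp there are $t$ vertex-disjoint cherries.
\item[(F2)] If $c\to\infty$, $\lambda_1=O(1)$, and $\lambda_2\to\infty$, then whp $N_2\ge\lambda_2/2$.
\item[(F3)] If $c\to\infty$ and $\lambda_1+\lambda_2\to\lambda<\infty$, then $\Pr(N_1+N_2=0)\to e^{-\lambda}$.
\end{description}
\end{lemma}
\begin{proof}
Fix integers $i,j\ge0$.
By Lemma~\ref{lem:count}, the expected number of sequences of $i$ cherries followed by $j$ forks of grade $h$, all vertex-disjoint, is $(1+o(1))\lambda_1^i\lambda_2^j$.
Here we use that the remaining pairs among their vertices involve no admiration with probability $1-O(p)$.

Next, we consider connected unions of a bounded number of distinct forks.
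A cherry cannot meet a fork of grade $h$, since the latter lies in $I$.
Intersecting cherries have the same center, and each additional leaf multiplies the bound $O(\lambda_1)$ by $O(\nu p^2)=O(ce^{-c})$.
A connected union of forks of grade $h$ can be built from one fork by adding arcs one at a time, each with at most one new vertex.
Each added arc multiplies the bound $O(\lambda_2)$ by $O(\nu p+p)$.

{\bf (F1)}
Let $M$ count the ordered pairs of cherries, possibly equal, with a common center.
Then $\mathbb EM=O(\lambda_1)$.
Chebyshev's inequality gives $N_1\ge\lambda_1/2$ whp, and Markov's inequality gives $M\le\lambda_1^2/(4t)$ whp.
By the Cauchy--Schwarz inequality, there are at least $N_1^2/M\ge t$ distinct centers.

{\bf (F2)}
By \eqref{eq:window}, the expected number of intersecting pairs of distinct forks of grade $h$ is $o(\lambda_2)$.
Thus, Chebyshev's inequality applies.

{\bf (F3)}
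Both multipliers tend to $0$, so sequences that are not vertex-disjoint contribute $o(1)$ to each factorial moment of $N_1+N_2$.
Thus, the $i$th factorial moment tends to $\lambda^i$, and $N_1+N_2$ is asymptotically Poisson with mean $\lambda$.
\end{proof}

\begin{lemma}\label{lem:arcs}
Assume that $c\to\infty$ and $\lambda_1=O(1)$.
Then whp the following statements hold.
\begin{description}
\item[(A1)] Every vertex $v$ satisfies $m(v)\le h$, and every arc $(v,w)$ satisfies $r_w(v)=m(w)=h$.
\item[(A2)] No leaf of a cherry admires a vertex in $I$.
\item[(A3)] There are $o(\lambda_2)$ sets of three arcs that are connected when directions are ignored.
\item[(A4)] There are $o(\lambda_2)$ pairs of arcs with a common head that do not form a fork of grade $h$.
\end{description}
\end{lemma}
\begin{proof}
Each statement follows from Markov's inequality.

{\bf (A1)}
The expected number of vertices with $m(v)>h$ is at most $n(1-4p^2)^{n-1}$.
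The expected number of pairs in $I$ with both grades smaller than $h$ is $O(\nu^2a^2)$.
Both tend to $0$ by \eqref{eq:window}.
If neither object exists, then (A1) holds, and every arc $(v,w)$ satisfies
\begin{equation}\label{eq:arc}
v\in I,\qquad w\text{ is low},\qquad r_v(w)<h,\qquad r_w(v)=h .
\end{equation}

{\bf (A2)}
The expected number of violations is $O(\lambda_1\nu p)=o(1)$.

{\bf (A3)}
We count ordered pairs satisfying \eqref{eq:arc}.
A pair and its reverse cannot both satisfy it.
Two such pairs with a common vertex give the bound $O(\nu_h\nu^2a^2q^2)=O(\lambda_2)$.
A third pair multiplies this by $O(\nu p+p)=o(1)$.

{\bf (A4)}
Under (A1), arcs $(v,w),(v',w)$ form a fork of grade $h$ unless one tail, say $v$, satisfies $2\le r_v(w)<m(v)$.
Considering only admirers outside these three vertices, this condition on $v$ has probability at most
\[
\sum_{j\ge2}p_j(1-pb_j)^{n-3}\le\int_p^\infty e^{-(n-3)py}\,dy=O(pe^{-c}/c).
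\]
Thus, the expected number of such pairs satisfying \eqref{eq:arc} is $O(\nu_h\cdot\nu aq\cdot\nu pq/c)=O(\lambda_2/c)$.
\end{proof}

When $\lambda_1\to\infty$, leaves of cherries may be matched into $I$.
The next two lemmas show that this does not restore solvability.

\begin{lemma}\label{lem:many}
Assume that $\lambda_1\to\infty$, and that either {\rm(i)} $c\to\infty$ and $\eta=O(1)$, or {\rm(ii)} $\max_jp_j=O(n^{-1/2})$.
Then whp ${\bf Q}=\emptyset$.
\end{lemma}
\begin{proof}
Define $t\coloneqq\lfloor\lambda_1/\min\{c,\sqrt{\lambda_1}\}\rfloor$ in case (i), and $t\coloneqq\lfloor\sqrt{\lambda_1}\rfloor$ in case (ii).
Then $t\to\infty$ and $t=o(\lambda_1)$.
Expose $H$.
By (F1), we may restrict attention to the event that it has $t$ vertex-disjoint cherries.
Fix such cherries, and let $Y$ be the set of their leaves.
Define $n'\coloneqq n-1-2t$.
Since $\lambda_1\le n$ and $\lambda_1p^2=O(1)$, we have $n'\sim n$ and $(n-n')p^2=O(1)$.

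For $u\in I$, define $m'(u)$ in the same way as $m(u)$, but ignoring admirers in $Y$.
Then $m(u)\le m'(u)$.
Given $H$, distinct pairs are independent, and a non-edge is conditioned only on not having both grades $1$.
Thus,
\begin{equation}\label{eq:tail}
\Pr(m'(u)\ge j\mid H)\le e^{-n'p(b_{j-1}-p)}\qquad(2\le j\le k+1).
\end{equation}
Let $Z$ be the set of $u\in I$ with $m'(u)>h$ in case (i), and with $m'(u)=\infty$ in case (ii).
Define $T\coloneqq\sum_{u\in I\setminus Z}pb_{m'(u)}$.
We prove that $\mathbb E|Z|=o(t)$ and $\mathbb ET=O(1)$.

In case (i), $\mathbb E|I|=O(\nu)$ and \eqref{eq:tail} give $\mathbb E|Z|=O(\nu e^{-3c})=o(\lambda_1/c)=o(t)$.
They also show that the expected number of $u\in I$ with $m'(u)=h$ is $O(\nu_h)$.
Thus, $\mathbb ET=O(\nu pa+\nu_hpq)=O(ce^{-c}+\eta)=O(1)$.

In case (ii), $\lambda_1\to\infty$ implies that $p\ge n^{-3/4}$ for large $n$.
Thus, $\mathbb E|Z|\le ne^{-n'p(1-p)}\to0$.
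By \eqref{eq:tail}, for every $y>0$, the probability that $u\notin Z$ and $b_{m'(u)-1}\ge p+y$ is at most $e^{-n'py}$.
Integrating over $y$ gives $\mathbb ET\le np\,(2\max_jp_j+1/(n'p))=O(1)$.

Now expose all grades except those between $Y$ and $I$.
This determines $m'$, $Z$, and $T$.
Call one of the $t$ cherries \emph{closed} if none of its leaves $v$ has a vertex $u\in I\setminus Z$ with $r_v(u)=1$ and $r_u(v)\le m'(u)$.
For given $v$ and $u$, the latter event has conditional probability
\[
\frac{p(b_{m'(u)}-p)}{1-p^2}\le pb_{m'(u)}\le\frac12 .
\]
Thus, the cherries are closed independently, each with probability at least $e^{-4T}$.

Fix $K>0$.
On the event $T\le K$, whp at least $te^{-4K}/2$ cherries are closed, and whp this number exceeds $|Z|$.
Then (O1) gives ${\bf Q}=\emptyset$.
Since $\Pr(T>K)=O(1/K)$ and $K$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dense}
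Assume that $c\to\infty$ and $\eta\to\infty$.
Then $\rho_n\to0$.
\end{lemma}
\begin{proof}
Call a pair \emph{light} if both of its grades are smaller than $h$.
Expose the light pairs and their grades.
This determines $I$ and the set $B\subseteq I$ of low vertices.
Let $B'$ be the set of vertices in $B$ that are not joined to $I$ by a light pair.
Since $\nu_h\ge\eta\to\infty$, Lemma~\ref{lem:count} and Chebyshev's inequality give $|B|\sim\nu_h$ whp.
Furthermore, $\mathbb E|B\setminus B'|=O(\nu_h\nu a^2)=o(\nu_h)$.
Thus, whp $|B'|\sim|B|$.

Let $\mu$ be strongly stable, and define $L\coloneqq\{v\mid\ell_\mu(v)\ge h\}$.
By Lemma~\ref{lem:support}, $L\subseteq B$.
If $v\in B'\setminus L$, then $(v,\mu(v))$ is an arc, so $\mu(v)\in I$.
Since this pair is not light, $\mu(v)\in L$.
Thus, $|B'\setminus L|\le|L|$, which implies that $|L\cap B'|\ge|B|/3$.
In addition, no $v,w\in L$ satisfy $r_v(w)=1$ and $r_w(v)=h$, because such a pair blocks $\mu$.

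The pairs inside $B'$ are not light.
Given the exposed information, they have the grades $1$ and $h$ independently, each with probability at least $pq$.
Thus, the probability that some subset of $B'$ of size at least $|B|/3$ contains no such pair is at most
\[
2^{|B|}\exp\Big(-pq\binom{\lceil|B|/3\rceil}{2}\Big).
\]
This tends to $0$ because $|B|pq\sim\eta\to\infty$.
\end{proof}

\section{Thresholds}
\label{sec:main}

We need two more lemmas.
The first says that, near the threshold, forks are the only obstruction.
The second treats fine scales.
They are proved in Sections~\ref{sec:existence} and~\ref{sec:fine}.

\begin{lemma}\label{lem:existence}
Assume that $c\to\infty$, $c\le2\log n$, and $\lambda_1+\lambda_2=O(1)$.
Then whp the instance is solvable or $N_1+N_2>0$.
\end{lemma}

\begin{lemma}\label{lem:fine}
If $\max_jp_j\le1/(4\sqrt n)$, then $\rho_n\le\rho_n^*+O(1/n)$.
\end{lemma}

In the proofs below, it suffices to show that every subsequence has a further subsequence on which the conclusion holds.
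Thus, we may assume that the relevant quantities converge in $[-\infty,\infty]$, and that the same case applies for every $n$.

\begin{theorem}\label{thm:main}
For every sequence of grade distributions with $np^2\to\infty$, we have $\rho_n=e^{-\Lambda}+o(1)$.
\end{theorem}
\begin{proof}
If $c>2\log n$, then $\Lambda\le\frac12n^2ce^{-2c}\to0$.
Furthermore, whp $H$ has a perfect matching~\cite{ER}, and this matching is strongly stable.
Thus, we assume that $c\le2\log n$.
Recall that $\Lambda\ge\lambda_1+\lambda_2$.

{\bf Case 1: $\lambda_1\to\infty$.}
If $\eta$ is bounded, then Lemma~\ref{lem:many} gives $\rho_n\to0$.
If $\eta\to\infty$, then Lemma~\ref{lem:dense} does.

{\bf Case 2: $\lambda_1=O(1)$ and $\lambda_2\to\infty$.}
By (F2), whp there are at least $\lambda_2/2$ forks of grade $h$.
Such a fork either satisfies the assumption of (O2), or lies in a connected set of three arcs.
By (A3), only $o(\lambda_2)$ forks are of the second kind.
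Thus, $\rho_n\to0$.

{\bf Case 3: $\lambda_1+\lambda_2\to\lambda<\infty$.}
The terms of \eqref{eq:Lambda} with $1<j<h$ sum to at most $16e^{-c}\lambda_1$.
Those with $j>h$ sum to at most $(\nu p)^2ne^{-4c}$.
By \eqref{eq:window}, $\Lambda\to\lambda$.

Whp (A2) holds and the number in (A3) is zero.
Then a cherry implies that ${\bf Q}=\emptyset$, by (O1) with $t=1$ and $Z=\emptyset$.
A fork of grade $h$ implies that the instance is not solvable, by (O2).
Together with Lemma~\ref{lem:existence}, this shows that whp the instance is solvable if and only if $N_1+N_2=0$.
Thus, (F3) gives $\rho_n\to e^{-\lambda}$.
\end{proof}

\begin{theorem}\label{thm:uniform}
For every balanced sequence of grade distributions,
\[
\rho_n=\exp\big(-e^{-2\xi}/8\big)+o(1),\qquad\text{where }\ \xi\coloneqq np^2-\tfrac12\log n-\log\log n .
\]
In particular, this holds with $p=1/k$ for uniform grades and every $k=k(n)$.
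\end{theorem}
\begin{proof}
Let $C$ be a constant such that $p_j\le Cp$ for every $j$.

First, assume that $c$ is bounded, so that $\xi\to-\infty$.
If $\max_jp_j\le1/(4\sqrt n)$, then $\rho_n\to0$ by Lemma~\ref{lem:fine} and~\cite{CM}.
Otherwise, $p=\Theta(n^{-1/2})$ and $\lambda_1=\Theta(n)$, so $\rho_n\to0$ by Lemma~\ref{lem:many}(ii).

Next, assume that $c\to\infty$.
For $j\ge2$ and $b_{j-1}<y\le b_j$, we have $b_{j-1}\ge\max\{p,y-Cp\}$.
Thus,
\[
\sum_{j\ge2}p_j^2e^{-npb_{j-1}}\le Cp\int_p^\infty e^{-np\max\{p,\,y-Cp\}}\,dy=Cp^2\Big(C+\frac1c\Big)e^{-c}=o(p^2).
\]
This implies that $\Lambda\sim\lambda_1=\frac12(c/\log n)^2e^{-2\xi}$.
If $\xi$ is bounded, then this equals $e^{-2\xi}/8+o(1)$.
If $\xi\to\infty$, then it tends to $0$.
If $\xi\to-\infty$, then it tends to $\infty$; when $c\le\frac14\log n$, this follows from $\lambda_1\ge\frac12c^2\sqrt n$.
Theorem~\ref{thm:main} completes the proof.
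\end{proof}

The shape of the distribution can change the constant $\frac12$, but only within a fixed range.

\begin{corollary}
Assume that $np^2\to\infty$.
If $np^2\le\frac12\log n$, then $\rho_n\to0$.
If $np^2\ge(\frac23+\varepsilon)\log n$ for a constant $\varepsilon>0$, then $\rho_n\to1$.
If $k=2$ and $np^2-\frac23\log n-\frac13\log\log n\to\zeta\in\mathbb R$, then $\rho_n\to\exp(-e^{-3\zeta}/3)$.
\end{corollary}
\begin{proof}
We have $\lambda_1\le\Lambda\le\lambda_1+\frac12n^2ce^{-3c}$.
If $k=2$, then $\Lambda=\lambda_1+\frac12(1-p)^2n^2ce^{-3c}$.
All three statements follow by substitution in Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}\label{thm:lp}
Assume that the distribution is balanced and $pn^{3/4}\to\infty$.
Then whp the following are equivalent:
{\rm(a)} the instance is solvable;
{\rm(b)} ${\bf P}\ne\emptyset$;
{\rm(c)} ${\bf Q}\ne\emptyset$;
{\rm(d)} $H$ has no cherry.
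\end{theorem}
\begin{proof}
The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) always hold.
If $c>2\log n$, then whp $H$ has a perfect matching, and all four statements are true.
Assume that $c\le2\log n$, and notice that $\eta=O(\nu p^2)=O(1)$.

If $\lambda_1\to\infty$, then whp all four statements are false by (F1) and Lemma~\ref{lem:many}.
If $\lambda_1=O(1)$, then $c\to\infty$ because $nc^2=n^3p^4\to\infty$.
Furthermore, $\lambda_2=O(\lambda_1e^{-c})\to0$, so whp $N_2=0$.
Then Lemma~\ref{lem:existence} gives (d) $\Rightarrow$ (a), while (A2) and (O1) give (c) $\Rightarrow$ (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:existence}}
\label{sec:existence}

We first match the vertices of $I$, and then match the remaining vertices inside $H$.

For each $u\in I$, choose $g(u)$ uniformly at random among the admirers of $u$ in $V\setminus I$ that minimize $r_u$.
If $u$ has no admirer in $V\setminus I$, then choose $g(u)$ uniformly in $V\setminus I$.
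Define $W\coloneqq g(I)$.
In this subsection, neighbors are taken in $H$ unless another graph is named.

\begin{claim}\label{cl:W}
Whp the following statements hold.
\begin{description}
\item[(W1)] The map $g$ is injective, and each $g(u)$ is an admirer of $u$ with $r_u(g(u))=m(u)$.
\item[(W2)] No vertex has three neighbors in $W$.
\item[(W3)] No vertex outside $I$ has all of its neighbors in $W$.
\item[(W4)] There are no non-adjacent vertices $v,v'$ with a common neighbor $w$ such that the neighbors of $v$ or $v'$ other than $w$ form a non-empty subset of $W$.
\end{description}
\end{claim}
\begin{proof}
By Markov's inequality, whp $|I|\le\nu\sqrt c$.
Then $|I|^2/n\le2\lambda_1/c\to0$.
Condition on such a graph $H$.
The pairs containing a fixed $u\in I$ are independent and identically distributed, and the choices $g(u)$ depend on disjoint sets of pairs.
Thus, the vertices $g(u)$ are independent and uniform in $V\setminus I$.
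In particular, whp $g$ is injective.

By the same symmetry, the probability that $u$ has an admirer and all its best admirers lie in $I$ is at most $|I|/(n-1)$.
Summing over $u\in I$ and using (A1), we obtain (W1).

Any $d$ given vertices lie in $W$ with conditional probability at most $\theta^d$, where $\theta\coloneqq2\sqrt c\,e^{-c}$.
Notice that $c\theta\to0$.
We now average over $H$.
The expected number of violations of (W2) is $O(nc^3\theta^3)$, which is $o(1)$ by \eqref{eq:window}.
Under (W2), a violation of (W3) or (W4) involves at most four vertices required to be in $W$.
The expected numbers of these violations are $O(\nu c\theta)=O(\lambda_1/\sqrt c)$ and $O(\lambda_1c\theta)$, respectively.
Both tend to $0$.
\end{proof}

Define $\delta\coloneqq1/100$, $\gamma\coloneqq(\delta\log n)/8$, and $n_0\coloneqq\lceil n/\sqrt{\log n}\,\rceil$.
Call a vertex \emph{small} if its degree in $H$ is at most $\delta\log n$.

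\begin{claim}\label{cl:H}
Whp the following statements hold.
\begin{description}
\item[(H1)] No connected subgraph of $H$ with at most seven vertices contains three small vertices.
\item[(H2)] For $1\le s\le6n_0$, every set of $s$ vertices spans fewer than $\gamma s$ edges of $H$.
\item[(H3)] Any two disjoint sets of $n_0$ vertices are joined by an edge of $H$.
\end{description}
\end{claim}
\begin{proof}
Recall that $\frac12\log n\le c\le2\log n$.
The Chernoff bound gives
\[
\Pr\big(\mathrm{Bin}(n-7,p^2)\le\delta\log n\big)\le n^{-0.49}(2e/\delta)^{\delta\log n}\le n^{-0.4}.
\]
Thus, (H1) fails with probability $O(nc^6n^{-1.2})=o(1)$.

The probability that (H2) fails is at most $\sum_{s=1}^{6n_0}\big(n\,(esp^2/(2\gamma))^{\gamma}\big)^s$.
This tends to $0$ because $esp^2/(2\gamma)=O(1/\sqrt{\log n})$.

The probability that (H3) fails is at most $\big((en/n_0)^2e^{-n_0p^2}\big)^{n_0}$.
This tends to $0$ because $n_0p^2\ge\frac12\sqrt{\log n}$.
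\end{proof}

From now on, we assume the conclusions of Lemma~\ref{lem:arcs} and Claims~\ref{cl:W} and~\ref{cl:H}, and that $N_1=N_2=0$.
We construct a strongly stable matching.

Since $\lambda_2=O(1)$, the numbers in (A3) and (A4) are zero.
Thus, each connected component formed by arcs has at most two arcs, and no two arcs have a common head.
By (A1), the reverse of an arc is not an arc.
Each such component is therefore a single arc, a directed path of length two, or two arcs with a common tail.
In every case, some vertex lies on all its arcs and is the tail of one of them.
We call this vertex the \emph{pivot} of the component.

Match each pivot $v$ along an arc $(v,w)$ minimizing $r_v(w)$.
Match each remaining vertex $u\in I$ to $g(u)$.
By (W1), this gives a matching $\mu_0$.
Let $H'$ be the subgraph of $H$ induced by the vertices not covered by $\mu_0$.

\begin{claim}\label{cl:pm}
The graph $H'$ has a perfect matching.
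\end{claim}
\begin{proof}
The graph $H'$ has even order, and it arises from $H$ by deleting $I$ and a subset of $W$.
By (W3), it has no isolated vertex.
By (W4) and $N_1=0$, it has no cherry.

We first cover the small vertices of $H'$.
By (H1), each of them has at most one other small vertex within distance two in $H'$.
Thus, they form groups of size one or two whose closed neighborhoods in $H'$ are pairwise disjoint.
Match a single vertex to any of its neighbors in $H'$, and match an adjacent pair together.
The vertices of a non-adjacent pair can be matched to distinct neighbors in $H'$, because $H'$ has no cherry.

Let $H''$ be the graph that remains after deleting these matched vertices.
By (H1), a vertex of $H''$ is adjacent to vertices of at most two of the new pairs.
Together with (W2), this shows that every degree in $H''$ is at least $\delta\log n-6\ge4\gamma$.

Assume that $H''$ has no perfect matching.
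Since its order is even, Tutte's theorem gives a set $S$ such that $H''-S$ has at least $|S|+2$ components.
Let $X$ be the union of all these components except a largest one.
Then $|X|>|S|$.

We prove that $|X|<3n_0$.
If the largest component has at least $n_0$ vertices, then $|X|<n_0$ by (H3).
Otherwise, if $|X|\ge3n_0$, then some union of components in $X$ has between $n_0$ and $2n_0$ vertices.
This union and the rest of $X$ contradict (H3).

Thus, $|X\cup S|<2|X|<6n_0$.
Every edge of $H''$ meeting $X$ lies inside $X\cup S$.
Hence this set spans at least $2\gamma|X|>\gamma|X\cup S|$ edges, which contradicts (H2).
\end{proof}

Let $\mu$ be the union of $\mu_0$ and a perfect matching of $H'$.
Every pivot $v$ satisfies $\ell_\mu(v)<m(v)$.
By (A1) and (W1), every other vertex $v$ satisfies $\ell_\mu(v)=m(v)$.

Assume that $vw$ blocks $\mu$, with $r_v(w)<\ell_\mu(v)$ and $r_w(v)\le\ell_\mu(w)$.
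Then $(v,w)$ is an arc.
By (A1), $r_w(v)=m(w)$, so $\ell_\mu(w)=m(w)$ and $w$ is not a pivot.
Since every arc contains a pivot, $v$ is a pivot.
But $v$ is matched along a best arc leaving it, so $\ell_\mu(v)\le r_v(w)$.
This contradiction shows that $\mu$ is strongly stable, and proves Lemma~\ref{lem:existence}.

\subsection{Proof of Lemma~\ref{lem:fine}}
\label{sec:fine}

Take independent uniform variables $U_{v,w}\in(0,1]$, and let $r_v(w)=j$ when $b_{j-1}<U_{v,w}\le b_j$.
Ordering the partners of $v$ by $U_{v,w}$ gives uniformly random strict preferences that refine the grades.

Call a pair $vw\notin\mu$ \emph{doubly tied} if $r_v(w)=\ell_\mu(v)$ and $r_w(v)=\ell_\mu(w)$.
A strongly stable matching with no doubly tied pair is stable for the strict preferences.
Thus, it suffices to prove that the expected number of strongly stable matchings with a doubly tied pair is $O(1/n)$.

Fix a perfect matching $\mu$, and write $\ell=\ell_\mu$.
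Define $\alpha_v\coloneqq b_{\ell(v)-1}$, $\beta_v\coloneqq b_{\ell(v)}$, $d_v\coloneqq p_{\ell(v)}$, and
\[
S\coloneqq\sum_v\beta_v,\qquad D\coloneqq\sum_vd_v,\qquad A\coloneqq\sum_v\alpha_v^2,\qquad R\coloneqq\sum_vU_{v,\mu(v)} .
\]
Then $R\le S$, $D\le\sqrt n/4$, and $\sum_vd_v^2\le1/16$.
The density of $R$ at $y\ge0$ is at most $y^{n-1}/(n-1)!$.

There are $(n-1)!!$ perfect matchings.
The expected number of them with $S<\sqrt n/2$ is at most
\[
(n-1)!!\,\frac{(\sqrt n/2)^n}{n!}=\frac{(n/8)^{n/2}}{(n/2)!}\le(e/4)^{n/2}.
\]
Thus, we only need to count matchings with $S\ge\sqrt n/2$.

\begin{claim}\label{cl:fine}
If $S\ge\sqrt n/2$, then, given $\ell$, the probability that $\mu$ is strongly stable and has a doubly tied pair is $O(1/n)\,e^{-(S-D/2)^2/2}$.
\end{claim}
\begin{proof}
Given $\ell$, the pairs outside $\mu$ are independent.
Such a pair $vw$ is doubly tied with probability $d_vd_w$, and it blocks $\mu$ with probability
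\[
y_{vw}\coloneqq\beta_v\beta_w-d_vd_w\ge\alpha_v\alpha_w .
\]
We sum over the choice of a doubly tied pair and use $1-y\le e^{-y-y^2/2}$.
The required probability is then at most
\[
D^2\exp\Big(\frac32-\sum_{vw\notin\mu}\big(y_{vw}+y_{vw}^2/2\big)\Big).
\]
For non-negative numbers $z_v$, we have $\sum_{vw\notin\mu}z_vz_w\ge\frac12(\sum_vz_v)^2-\sum_vz_v^2$.
We apply this to $z_v=\beta_v$ and to $z_v=\alpha_v^2$.
Since $\sum_v\beta_v^2\le2A+1/8$ and $\sum_v\alpha_v^4\le A$, we obtain
\[
\sum_{vw\notin\mu}\big(y_{vw}+y_{vw}^2/2\big)\ge\frac{S^2-D^2}{2}-2A-\frac18+\frac{A^2}{4}-\frac A2\ge\frac{S^2-D^2}{2}-7 .
\]
Furthermore, $D\le S/2$ gives
\[
\frac{S^2-D^2}{2}=\frac{(S-D/2)^2}{2}+\frac{SD}{2}-\frac{5D^2}{8}\ge\frac{(S-D/2)^2}{2}+\frac{3SD}{16}.
\]
The claim follows from $D^2e^{-3SD/16}=O(1/S^2)=O(1/n)$.
\end{proof}

Given $\ell$, the variable $R$ has mean $S-D/2$ and variance $\sum_vd_v^2/12\le1$.
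Thus, Jensen's inequality gives $e^{-(S-D/2)^2/2}\le e^{1/2}\,\mathbb E\big[e^{-R^2/2}\mid\ell\big]$.
Finally,
\[
(n-1)!!\;\mathbb E\big[e^{-R^2/2}\big]\le\frac{(n-1)!!}{(n-1)!}\int_0^\infty y^{n-1}e^{-y^2/2}\,dy=\frac{(n-1)!!\,(n-2)!!}{(n-1)!}=1 .
\]
Averaging the bound of Claim~\ref{cl:fine} over $\ell$ and summing over $\mu$ therefore gives $O(1/n)$.
This proves Lemma~\ref{lem:fine}.

\end{document}
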